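# Balancing Two Objectives with One Quantile: A Short Proof of the Pareto Frontier Theorem for Noisy Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who values both profit and welfare usually sees only predictions of them. Rolf et al. (2020) describe the Pareto frontier of policies that act on such predictions: it is traced by thresholds on conditional expectations, it is concave, and it lies below the frontier for exact scores. Their proof uses Sion's minimax theorem, a compactness hypothesis and a regularity assumption on the policy class. We give an elementary proof that uses none of these, and no separation theorem. Given any policy, a single quantile produces a threshold policy that is at least as good in both objectives, and the theorem follows from this construction. The argument covers every integrable distribution, including those with ties, for which the original statement needs a correction.

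## 1 Introduction

A lender choosing borrowers, or a platform choosing videos, affects its own revenue and the well-being of other people with the same decision. Neither effect is known in advance, so the decision rests on predicted scores. Which ways of combining the two predictions are worth considering?

The main theorem of Rolf et al. (2020, Theorem 4.1) answers this question. One should form the conditional expectations of profit and welfare given both predictions, and select an individual when a weighted average of the two is nonnegative. It is easy to check that each such rule is Pareto optimal. The work lies in showing that these rules leave nothing out.

In this paper, we do that work with one observation: *if two policies have the same gap between welfare and profit, then one exceeds the other by the same amount in both objectives.* A threshold policy therefore weakly dominates every policy that shares its gap. Moreover, as the weight varies, the gap of the threshold policy is a distribution function plus a constant. Matching a given gap amounts to taking a quantile.

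The resulting proof is given in full in Appendix A. It uses only the tower property of conditional expectation and the one-sided limits of a distribution function. It also shows exactly how the theorem must be read when a positive fraction of individuals lies on a decision boundary (Section 5).

## 2 Related Work

### 2.1 Pareto Frontiers through Convex Duality

Rolf et al. (2020) identify Pareto-optimal policies with maximizers of weighted utility by applying the minimax theorem of Sion (1958) to a compact policy class (their Proposition A.1). They then assume that the frontier covers an interval of profits and that certain suprema are attained (Assumption 1), and derive the shape of the frontier in two lemmas (A.3 and A.4). We keep their two elementary steps, pointwise maximization and concavity by mixing, and reprove both. The rest of their argument is replaced.

The simplest alternative we know is the textbook one, which obtains the weight from the separating hyperplane theorem. Viviano and Bradic (2024, Lemma 2.1) take this route in policy learning. Separation supplies a weight for a point already known to be Pareto optimal, but a further argument is needed to show that a Pareto-optimal point exists above a given policy. Our construction supplies the weight and the dominating policy together.

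### 2.2 Threshold Rules and Hypothesis Testing

Choosing a threshold as a quantile and randomizing at the boundary is the existence argument for the lemma of Neyman and Pearson (1933); see Lehmann and Romano (2005, Theorem 3.2.1). We borrow this device, which also appears in the recent proof by Tabri (2026). Dantzig and Wald (1951) treat signed integrands, and Průša and Franc (2024) study constrained binary decisions in general.

The closest work in machine learning is that of Zeng et al. (2024). They use the generalized Neyman–Pearson lemma to find optimal classifiers under a linear disparity constraint, prove that the trade-off curve is convex, and handle ties in a separate result. Wilms and Heitz (2026) obtain threshold rules on a fairness–utility frontier by an exchange argument.

Reaching a frontier by moving in a fixed direction, here $(1,1)$, is the scalarization of Pascoletti and Serafini (1984). Replacing a decision by its complement where a coefficient is negative is standard in knapsack problems. Our contribution is to combine these ideas by applying the quantile argument to the *difference* of the two objectives. With this choice the quantile is itself the trade-off weight, and one identity covers all signs of the scores and all ties.

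## 3 Problem Setting: Policies and Their Frontiers

An individual has features $x$, profit $p$ and welfare $w$, drawn jointly from a distribution $\mathcal D$. We assume $\mathbb E|p|+\mathbb E|w|<\infty$, so that utilities are finite. A policy $\pi$ is a measurable selection probability in $[0,1]$. Its utilities are
$$
\mathcal U_{\mathsf P}(\pi)=\mathbb E[p\,\pi],\qquad 
\mathcal U_{\mathsf W}(\pi)=\mathbb E[w\,\pi],\qquad 
\mathcal U_\alpha=(1-\alpha)\,\mathcal U_{\mathsf P}+\alpha\,\mathcal U_{\mathsf W}\quad(\alpha\in[0,1]).
$$
We write $\mathcal U=(\mathcal U_{\mathsf P},\mathcal U_{\mathsf W})$ and use the notion of optimality from Section 3 of Rolf et al. Appendix B.2 covers the stricter convention.

**Definition 3.1 (Pareto frontier).** A policy is *Pareto optimal* in a class if no policy in that class has both strictly more profit and strictly more welfare. The *frontier* of the class is the set of pairs $\mathcal U(\pi)$ with $\pi$ Pareto optimal.

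**Definition 3.2 (Policy classes).** Given measurable score predictors $\widehat f_{\mathsf P},\widehat f_{\mathsf W}$, the class $\Pi_{\mathrm{emp}}$ consists of all policies that are functions of $(\widehat f_{\mathsf P}(x),\widehat f_{\mathsf W}(x))$. The class $\Pi_{\mathrm{exact}}\supseteq\Pi_{\mathrm{emp}}$ consists of all policies that are functions of $(x,p,w)$. Their frontiers are $\mathcal P_{\mathrm{emp}}$ and $\mathcal P_{\mathrm{exact}}$.

When $x$ determines $p$ and $w$, the class $\Pi_{\mathrm{exact}}$ is the unrestricted class of Rolf et al.

## 4 Pareto Frontiers from a Single Quantile

### 4.1 The Frontier for Predicted Scores

Fix finite versions of the conditional expectations
$$
\bar\mu_{\mathsf P}=\mathbb E[p\mid \widehat f_{\mathsf P}(x),\widehat f_{\mathsf W}(x)],\qquad
\bar\mu_{\mathsf W}=\mathbb E[w\mid \widehat f_{\mathsf P}(x),\widehat f_{\mathsf W}(x)],
$$
and set
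$$
Z_\alpha=(1-\alpha)\bar\mu_{\mathsf P}+\alpha\bar\mu_{\mathsf W},\qquad \pi^{\mathrm{opt}}_\alpha=\mathbb I(Z_\alpha\ge0).
$$

**Definition 4.1 (Threshold policies and ties).** For $\alpha\in[0,1]$, a policy in $\Pi_{\mathrm{emp}}$ is an *$\alpha$-threshold policy* if, almost surely, it equals $1$ where $Z_\alpha>0$ and $0$ where $Z_\alpha<0$. There is a *tie at $\alpha$* if $\mathbb P(Z_\alpha=0,\ \bar\mu_{\mathsf P}\ne\bar\mu_{\mathsf W})>0$.

For example, there are no ties when $(\bar\mu_{\mathsf P},\bar\mu_{\mathsf W})$ has a joint density. For each profit $u$ attainable in $\Pi_{\mathrm{emp}}$, let
$$
g(u)=\sup\{\mathcal U_{\mathsf W}(\pi):\pi\in\Pi_{\mathrm{emp}},\ \mathcal U_{\mathsf P}(\pi)=u\}.
$$

**Theorem 4.1 (Frontier theorem of Rolf et al., with ties allowed).** *For every $\mathcal D$ as above and all predictors $\widehat f_{\mathsf P},\widehat f_{\mathsf W}$:*

*(i) The maximizers of $\mathcal U_\alpha$ over $\Pi_{\mathrm{emp}}$ are exactly the $\alpha$-threshold policies. Each of them, in particular $\pi_\alpha^{\mathrm{opt}}$, is Pareto optimal in $\Pi_{\mathrm{emp}}$.*

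*(ii) Every Pareto-optimal policy in $\Pi_{\mathrm{emp}}$ is an $\alpha$-threshold policy for some $\alpha\in[0,1]$. If there are no ties, then*
$$
\mathcal P_{\mathrm{emp}}=\{\mathcal U(\pi^{\mathrm{opt}}_\alpha):\alpha\in[0,1]\}. \tag{1}
$$
*With or without ties, $g$ is concave, and it is non-increasing from the profit of any frontier point onward.*

*(iii) Every point of $\mathcal P_{\mathrm{emp}}$ is, in both coordinates, at most some point of $\mathcal P_{\mathrm{exact}}$. If $(u,v_{\mathrm{emp}})\in\mathcal P_{\mathrm{emp}}$ and $(u,v_{\mathrm{exact}})\in\mathcal P_{\mathrm{exact}}$, then $v_{\mathrm{emp}}\le v_{\mathrm{exact}}$, with one proviso: when $u=\mathbb E[\max(p,0)]$ and $\mathbb P(p=0,\,w\ne0)>0$, we take the highest point of $\mathcal P_{\mathrm{exact}}$ with profit $u$.*

Section 5 shows that the qualifications in (ii) and (iii) cannot be dropped. The theorem is proved in Appendix A.3.

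### 4.2 Improving an Arbitrary Policy

Define the *regret* of $\pi\in\Pi_{\mathrm{emp}}$ at weight $\alpha$ by $R_\alpha(\pi)=\mathcal U_\alpha(\pi^{\mathrm{opt}}_\alpha)-\mathcal U_\alpha(\pi)$. Positive regret means that a weighted average of the objectives can be raised. The following lemma finds a weight at which each objective can be raised by the full regret.

**Lemma 4.2 (Simultaneous improvement).** *For every $\pi\in\Pi_{\mathrm{emp}}$ there are $\alpha\in[0,1]$ and an $\alpha$-threshold policy $\sigma$ such that*
$$
\mathcal U_{\mathsf P}(\sigma)\ge\mathcal U_{\mathsf P}(\pi)+R_\alpha(\pi),\qquad
\mathcal U_{\mathsf W}(\sigma)\ge\mathcal U_{\mathsf W}(\pi)+R_\alpha(\pi).
$$

The proof is in Appendix A.2. Since $Z_\alpha$ is affine in $\alpha$, the decision about each individual flips at most once as $\alpha$ grows. Whichever way it flips, that individual's contribution to $\mathcal U_{\mathsf W}-\mathcal U_{\mathsf P}$ rises by $|\bar\mu_{\mathsf W}-\bar\mu_{\mathsf P}|$. We stop when the accumulated gap reaches that of $\pi$.

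### 4.3 Measuring Pareto Inefficiency

A minimax identity, which the original proof takes as an input, now comes out as a consequence.

**Corollary 4.3 (Largest common gain equals smallest regret).** *For every $\pi\in\Pi_{\mathrm{emp}}$,*
$$
\max_{\sigma\in\Pi_{\mathrm{emp}}}\min\{\mathcal U_{\mathsf P}(\sigma)-\mathcal U_{\mathsf P}(\pi),\ \mathcal U_{\mathsf W}(\sigma)-\mathcal U_{\mathsf W}(\pi)\}=\min_{\alpha\in[0,1]}R_\alpha(\pi).
$$

*Proof.* For any $\sigma$ and $\alpha$, the smaller gain is at most $\mathcal U_\alpha(\sigma)-\mathcal U_\alpha(\pi)\le R_\alpha(\pi)$. Lemma 4.2 gives a pair for which equality holds. ∎

## 5 Connections to the Original Statement

Rolf et al. state their theorem without the qualifications in (ii) and (iii). Their appendix suggests the intended reading: a footnote to Proposition A.2 sets ties aside for smooth distributions, and Lemma A.4 considers $g$ only at profits at least as large as that of every welfare maximizer. Theorem 4.1 contains the whole of this reading and does not need their Assumption 1.

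Read literally, the original statement has counterexamples. In each example below the population consists of one type of individual, so a policy is a number $t\in[0,1]$. All three satisfy Assumption 1.

**Example 1 (A tie).** Let $(p,w)=(1,-1)$. Every point $(t,-t)$ is on the frontier, but the policies $\pi_\alpha^{\mathrm{opt}}$ reach only $t=0$ and $t=1$. Thus (1) fails.

**Example 2 (Profits left of the frontier).** Let $(p,w)=(1,1)$. The frontier is the point $(1,1)$, and $g(u)=u$ increases to its left.

**Example 3 (A vertical edge).** Let $(p,w)=(0,-1)$. The exact rule $\mathbb I(p\ge0)$ has utilities $(0,-1)$, while $\pi_1^{\mathrm{opt}}$ has utilities $(0,0)$. Thus (iii) needs its proviso.

Example 1 reflects the only way in which (1) can fail.

**Proposition 5.1 (When deterministic thresholds suffice).** *Equation (1) holds if and only if there is no tie at any $\alpha\in[0,1]$.*

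The proof is in Appendix B.1. It follows that Theorem 4.1 establishes (1) for every distribution for which (1) is true.

## 6 Conclusions

We have derived the frontier theorem for noisy scores by matching the gap between welfare and profit. This approach has three benefits:

- It uses no minimax theorem, separating hyperplane or topology on the space of policies.
- It assumes only integrability, and treats discrete and continuous populations together.
- It constructs the trade-off weight and the improving policy explicitly.

The argument is specific to two objectives, whose difference is a single number. Like the original theorem, it concerns population quantities and leaves aside the estimation of $\bar\mu_{\mathsf P}$ and $\bar\mu_{\mathsf W}$.

## A Proofs for the Characterization of the Frontier

### A.1 Threshold Policies Have Zero Regret

For $\pi\in\Pi_{\mathrm{emp}}$, the tower property gives $\mathcal U_{\mathsf P}(\pi)=\mathbb E[\bar\mu_{\mathsf P}\pi]$ and $\mathcal U_{\mathsf W}(\pi)=\mathbb E[\bar\mu_{\mathsf W}\pi]$. Hence
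$$
R_\alpha(\pi)=\mathbb E\big[Z_\alpha(\pi^{\mathrm{opt}}_\alpha-\pi)\big]=\mathbb E\big[\,|Z_\alpha|\,|\pi^{\mathrm{opt}}_\alpha-\pi|\,\big]. \tag{2}
$$
The regret is therefore nonnegative, and it vanishes exactly when $\pi$ is an $\alpha$-threshold policy.

### A.2 Proof of Lemma 4.2

Let $D=\bar\mu_{\mathsf W}-\bar\mu_{\mathsf P}$, so that $\bar\mu_{\mathsf P}=Z_\alpha-\alpha D$ and $\bar\mu_{\mathsf W}=Z_\alpha+(1-\alpha)D$. For an $\alpha$-threshold policy $\sigma$, write $\delta=\mathbb E[D(\sigma-\pi)]$. Since $\mathbb E[Z_\alpha(\sigma-\pi)]=R_\alpha(\pi)$,
$$
\mathcal U(\sigma)-\mathcal U(\pi)=\big(R_\alpha(\pi)-\alpha\delta,\ \ R_\alpha(\pi)+(1-\alpha)\delta\big). \tag{3}
$$
It suffices to arrange that $\alpha\delta\le0\le(1-\alpha)\delta$.

Where $D\neq0$, put $\tau=-\bar\mu_{\mathsf P}/D$, so that $Z_\alpha=D(\alpha-\tau)$. Elsewhere put $\tau=0$. The function
$$
F(t)=\mathbb E\big[\,|D|\,\mathbb I(\tau\le t)\,\big]
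$$
is the distribution function of a finite measure on $\mathbb R$. We write $F(t-)$ for its left limit.

For $\theta\in[0,1]$, let $\sigma=\sigma_{\alpha,\theta}$ be the $\alpha$-threshold policy whose value on $\{Z_\alpha=0\}$ is $\theta$ where $D>0$ and $1-\theta$ otherwise. Let $s=\mathbb I(\tau<\alpha)+\theta\,\mathbb I(\tau=\alpha)$. Then $\sigma=s$ where $D>0$, and $\sigma=1-s$ where $D<0$. Thus $D\sigma=\min(D,0)+|D|s$, and taking expectations gives
$$
\delta=(1-\theta)F(\alpha-)+\theta F(\alpha)-m,\qquad m:=\mathbb E[D\pi-\min(D,0)]. \tag{4}
$$
We take $\alpha$ to be a quantile of $F$ at level $m$, clipped to $[0,1]$:

- If $m\le F(0-)$, take $\alpha=\theta=0$. Then $\delta\ge0$.
- If $m\ge F(1)$, take $\alpha=\theta=1$. Then $\delta\le0$.
- Otherwise take $\alpha=\min\{t\in[0,1]:F(t)\ge m\}$, which exists by right-continuity. Then $F(\alpha-)\le m\le F(\alpha)$, so some $\theta\in[0,1]$ gives $\delta=0$.

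In each case $\alpha\delta\le0\le(1-\alpha)\delta$. ∎

### A.3 Proof of Theorem 4.1

**Part (i).** The description of the maximizers is (2). A policy that was strictly better than a maximizer in both objectives would have larger $\mathcal U_\alpha$, so every maximizer is Pareto optimal.

**Part (ii).** Apply Lemma 4.2 to a Pareto-optimal $\pi$. The policy $\sigma$ cannot be strictly better in both objectives, so $R_\alpha(\pi)=0$. By (2), $\pi$ is an $\alpha$-threshold policy. If there is no tie at $\alpha$, then almost surely $\pi$ differs from $\pi_\alpha^{\mathrm{opt}}$ only where $\bar\mu_{\mathsf P}=\bar\mu_{\mathsf W}=0$. The two policies then have the same utilities, which together with (i) gives (1).

If $\pi,\pi'\in\Pi_{\mathrm{emp}}$ have profits $u,u'$ and $\lambda\in[0,1]$, the policy $\lambda\pi+(1-\lambda)\pi'$ shows that
$$
g(\lambda u+(1-\lambda)u')\ge\lambda\,\mathcal U_{\mathsf W}(\pi)+(1-\lambda)\,\mathcal U_{\mathsf W}(\pi').
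$$
Taking suprema proves concavity. Now let $(u,v)\in\mathcal P_{\mathrm{emp}}$, and let $u\le a<b$ be attainable profits. Pareto optimality gives $g(b)\le v\le g(u)$. Concavity then gives $g(a)\ge\min\{g(u),g(b)\}=g(b)$.

**Part (iii).** The arguments above use nothing about the variables on which we condition. Conditioning on $(x,p,w)$, they apply to $\Pi_{\mathrm{exact}}$ with $(p,w)$ in place of $(\bar\mu_{\mathsf P},\bar\mu_{\mathsf W})$. Since $\Pi_{\mathrm{emp}}\subseteq\Pi_{\mathrm{exact}}$, Lemma 4.2 and (i) for this larger class give the first claim.

For the second, write $(u,v_{\mathrm{emp}})=\mathcal U(\pi)$ with $\pi\in\Pi_{\mathrm{emp}}$. By (i) and (ii) for the larger class, $(u,v_{\mathrm{exact}})=\mathcal U(\sigma)$ for a maximizer $\sigma$ of some $\mathcal U_\alpha$ over $\Pi_{\mathrm{exact}}$. Therefore
$$
\alpha\,(v_{\mathrm{exact}}-v_{\mathrm{emp}})=\mathcal U_\alpha(\sigma)-\mathcal U_\alpha(\pi)\ge0,
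$$
which settles the case $\alpha>0$.

If $\alpha=0$, then $u=\mathbb E[\max(p,0)]$. The policies with this profit, $\pi$ among them, are the $0$-threshold policies of $\Pi_{\mathrm{exact}}$. All are Pareto optimal, and almost surely they differ only on $\{p=0\}$. If $\mathbb P(p=0,\,w\ne0)=0$, they have equal welfare. Otherwise the highest point is attained by using $\mathbb I(w>0)$ on $\{p=0\}$, and its welfare is at least that of $\pi$. ∎

## B Appendix on Ties

### B.1 Proof of Proposition 5.1

Sufficiency is part of Theorem 4.1(ii). Conversely, suppose there is a tie at $\alpha$. In the notation of Appendix A.2, this means that $c=F(\alpha)-F(\alpha-)>0$. By (3) and (4),
$$
\mathcal U(\sigma_{\alpha,\theta})=\mathcal U(\sigma_{\alpha,0})+\theta c\,(-\alpha,\,1-\alpha),\qquad\theta\in[0,1].
$$
These points form a nondegenerate segment in $\mathcal P_{\mathrm{emp}}$, along which $\mathcal U_\beta$ has slope $c(\beta-\alpha)$ in $\theta$. For $\beta\ne\alpha$, no interior point of the segment maximizes $\mathcal U_\beta$, so none equals $\mathcal U(\pi^{\mathrm{opt}}_\beta)$. The right side of (1) thus contains at most one interior point of the segment, and (1) fails. ∎

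### B.2 The Stricter Notion of Pareto Optimality

Call a policy in $\Pi_{\mathrm{emp}}$ *efficient* if no policy in the class is at least as good in both objectives and strictly better in one. An efficient policy is Pareto optimal, so Theorem 4.1(ii) makes it an $\alpha$-threshold policy. It remains to say which threshold policies are efficient.

For $0<\alpha<1$ all of them are, because any improvement would raise $\mathcal U_\alpha$. An improvement on a $0$-threshold policy must also maximize profit, so it can change decisions only on $\{\bar\mu_{\mathsf P}=0\}$. A $0$-threshold policy is therefore efficient exactly when, almost surely on that set, it selects where $\bar\mu_{\mathsf W}>0$ and rejects where $\bar\mu_{\mathsf W}<0$. The case $\alpha=1$ is symmetric. These conditions are vacuous when there are no ties at $0$ or $1$, and the two notions of optimality then coincide.
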